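# A criterion for Gaussian and Poisson approximation of small-noise diffusion experiments with smooth drift, in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the diffusion $dY_t=f(Y_t)dt+\varepsilon dW_t$ in $\mathbb R^d$ as $\varepsilon\to0$. It is observed up to a fixed time or, if the first component of $f$ is uniformly positive, until its first coordinate reaches one. The drift ranges over an arbitrary closed subset of a ball of vector fields with Hölder continuous derivative. We prove that this experiment is asymptotically equivalent to a Gaussian shift if and only if, within the parameter set, the noiseless orbit determines the Jacobian of the drift along it. If this condition holds and the Hölder exponent exceeds $1/4$, the experiment is also asymptotically equivalent to white noise, Poisson and i.i.d. models on $[0,1]$, through a parametrization that does not depend on $\varepsilon$. The condition holds for $d=1$ when the starting point is never an equilibrium. For $d\ge2$ and a class containing all small smooth perturbations of a smooth field with a simple orbit, no Poisson model, Gaussian shift or i.i.d. sample of size at least two is asymptotically equivalent to the diffusion. With Lipschitz fields in the plane, every experiment with finitely many hypotheses can be approximated.

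*Key words and phrases.* Deficiency distance, small-noise diffusion, variance stabilizing transformation, isometric embedding, Poisson intensity, decoupling.

## 1. Introduction

A system of differential equations

$$\dot y(t)=f(y(t)),\qquad y(0)=0,\qquad f:\mathbb R^d\to\mathbb R^d, \tag{1.1}$$

which is exposed to weak random forcing is commonly described by

$$dY_t=f(Y_t)\,dt+\varepsilon\,dW_t,\qquad Y_0=0, \tag{1.2}$$

where $W$ is a $d$-dimensional Wiener process. One path is observed, and $f$ is unknown. We ask when this experiment can be replaced, in the sense of Le Cam's distance and as $\varepsilon\to0$, by an experiment with independent data.

Genon-Catalot, Larédo and Nussbaum (2002), cited below as GLN, gave a positive answer for $d=1$, for positive Lipschitz drifts, and for observation until the first passage through level one. Their model is asymptotically equivalent to white noise with signal $f^{1/2}$, to a Poisson process of intensity $\varepsilon^{-2}f$ and, if $f$ is a density, to an i.i.d. sample. Their proof uses the independence of successive passage times, and so depends both on the dimension and on the stopping rule. They leave the model with fixed observation time aside (Remark 3 of the discussion paper).

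Scalar diffusions observed up to a fixed time have been reduced to Euler schemes by Milstein and Nussbaum (1998), Genon-Catalot and Larédo (2014) and Mariucci (2016). For recurrent diffusions with fixed noise, Delattre and Hoffmann (2002) and Dalalyan and Reiß (2006, 2007) obtained mixed, local or heteroscedastic Gaussian approximations. For the nonparametric model (1.2) with fixed time, or with $d\ge2$, we know of neither a global Gaussian shift approximation nor a counterexample.

The starting point is the classical expansion $Y\approx y_f+\varepsilon Z$, where $y_f$ solves (1.1) and

$$dZ_t=A_f(t)Z_t\,dt+dW_t,\qquad Z_0=0,\qquad A_f(t)=Df(y_f(t)); \tag{1.3}$$

see Freidlin and Wentzell (1998), Larédo (1990) and Kutoyants (1994). The noise moves the path off the orbit by an amount of order $\varepsilon$. This changes the drift by $\varepsilon A_fZ$, which is exactly of the order of the noise. For a given orbit, the data therefore carry a positive but bounded amount of information on $A_f$. In dimension one this is harmless, since $A_f=\ddot y_f/\dot y_f$. In higher dimension the orbit reveals only $A_f\dot y_f$.

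Theorem 1 shows that, for closed subsets of a ball of fields with Hölder derivative, this is the only obstruction. A Gaussian shift approximation exists if and only if $A_f$ is a function of $y_f$ on the parameter set. Theorem 2 shows that the white noise, Poisson and i.i.d. approximations then all hold, with densities that do not depend on $\varepsilon$, provided the Hölder exponent exceeds $1/4$. Both theorems cover fixed times and, for a positive first drift component, hitting times.

The difficulty in the positive direction is to stabilize the variance. With several parameters a change of coordinates cannot do this in general (Holland (1973)), which is why global Gaussian approximations are usually heteroscedastic (Le Cam (1986), chap. 11). Dalalyan and Reiß (2007) point out the same obstacle for ergodic diffusions. We instead embed the parameter set isometrically, for the information metric, in a larger Hilbert space. The spirals and the successive corrections used for this come from Nash (1954). The additional work here is to control the corrections in Hilbert–Schmidt norm, and to arrange them so that one embedding serves for all small $\varepsilon$.

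For $d\ge2$ and unrestricted classes of fields, Theorem 3 rules out decoupling altogether. In any approximating experiment with independent observations, a single observation must carry all the information about three particular drifts. The last step of the proof is an indecomposability argument of the kind used by Dharamshi et al. (2024) for one Gaussian vector with unknown covariance. Theorem 4 shows that in the Lipschitz setting of GLN, arbitrary finite experiments appear as approximate limits once $d\ge2$.

Section 2 gives the definitions and results. Section 3 constructs an accompanying Gaussian experiment, and Section 4 compares it with Gaussian shifts. Section 5 builds the variance stabilizing map, and Section 6 derives the Poisson and i.i.d. approximations. Section 7 proves the negative results.

## 2. Notations and main results

### 2.1. Definition of the experiments

Superscripts denote coordinates in $\mathbb R^d$. Fix $K>0$ and $0<\beta\le1$. Let $\mathcal F$ be a set of vector fields, closed under locally uniform convergence, whose members satisfy

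$$|f(0)|\le K,\qquad \|Df(x)\|\le K,\qquad \|Df(x)-Df(x')\|\le K|x-x'|^\beta\qquad(x,x'\in\mathbb R^d). \tag{C}$$

By the Arzelà–Ascoli theorem $\mathcal F$ is compact, and convergence in $\mathcal F$ entails locally uniform convergence of derivatives. We consider two observation schemes.

* *Fixed time.* The path is observed up to $\tau=1$, and we put $T_f=1$.
* *Hitting time.* We assume also that $f^1\ge m>0$ for all $f\in\mathcal F$. The path is observed up to $\tau=\inf\{t:Y^1_t=1\}$, and $T_f$ is defined by $y^1_f(T_f)=1$.

In either scheme, $P_f^\varepsilon$ is the law of $(Y_t,\ t\le\tau)$ and $\mathcal E_0^\varepsilon=\{P_f^\varepsilon,\ f\in\mathcal F\}$. The *orbit* $y_f$ and the *Jacobian* $A_f$ are regarded as functions of $t\in[0,T_f]$. Our condition is

$$f,f'\in\mathcal F\ \text{ and }\ y_f=y_{f'}\quad\Longrightarrow\quad A_f=A_{f'}. \tag{J}$$

We write $N(\mu,\Sigma)$ for the law of a Gaussian sequence with mean $\mu\in\ell^2$ and bounded covariance operator $\Sigma$. A map $\Psi:\mathcal F\to\ell^2$ defines the *Gaussian shift*

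$$\mathcal S^\varepsilon(\Psi)=\{N(\Psi(f),\varepsilon^2I),\ f\in\mathcal F\}.$$

A family $(\lambda_f,\ f\in\mathcal F)$ of probability densities on $[0,1]$ defines three more experiments:

* $\mathcal E_1^\varepsilon$: the process $dX_u=\lambda_f^{1/2}(u)\,du+\frac\varepsilon2\,dW_u$, $0\le u\le1$;
* $\mathcal E_2^\varepsilon$: a Poisson process on $[0,1]$ with intensity $\varepsilon^{-2}\lambda_f$;
* $\mathcal E_3^n$: a sample of $n$ i.i.d. variables with density $\lambda_f$.

### 2.2. Statement of results

**Theorem 1.** *Let $\mathcal F$ be as in Section 2.1, with any $d\ge1$ and $0<\beta\le1$. In either observation scheme the following are equivalent.*

1. *Condition (J) holds.*
2. *There are maps $\Psi_\varepsilon:\mathcal F\to\ell^2$ such that $\Delta(\mathcal E_0^\varepsilon,\mathcal S^\varepsilon(\Psi_\varepsilon))\to0$ as $\varepsilon\to0$.*
3. *For each fixed pair $f,f'\in\mathcal F$, the total variation norm $\|P_f^\varepsilon-P_{f'}^\varepsilon\|$ tends either to $0$ or to its maximal value $2$.*

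Thus a zero–one law for pairs of drifts already forces a uniform Gaussian approximation of the whole nonparametric experiment.

**Theorem 2.** *In the setting of Theorem 1, let $\beta>1/4$. Then (J) holds if and only if there are densities $\lambda_f$, not depending on $\varepsilon$, such that*

$$\Delta(\mathcal E_0^\varepsilon,\mathcal E_2^\varepsilon)\to0.$$

*In that case they can be chosen in a Hölder ball of exponent $3/4$, with $\frac12\le\lambda_f\le\frac32$, and so that also*

$$\Delta(\mathcal E_0^\varepsilon,\mathcal E_1^\varepsilon)\to0,\qquad \Delta(\mathcal E_0^{1/\sqrt n},\mathcal E_3^n)\to0.$$

*In the fixed-time scheme, this choice makes $\|\lambda_f-\lambda_{f'}\|_2$ comparable, up to constant factors, to $\|\dot y_f-\dot y_{f'}\|_2$.*

**Corollary 1.** *For $\mathcal F$ as in Section 2.1, condition (J) holds in each of the following cases.*

(a) *$d=1$ and $f(0)\ne0$ for every $f\in\mathcal F$.*

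(b) *$f^i=b_i+\varphi_i\circ\psi_i$ for $i=1,\dots,d$. Here $b_i,\psi_i:\mathbb R^d\to\mathbb R$ are known $C^1$ functions, the $\varphi_i$ are unknown $C^1$ functions, and along every orbit $\frac d{dt}\psi_i(y_f(t))\ne0$ for a dense set of $t$.*

*Proof.* In case (a), $\dot y_f$ never vanishes and $A_f=\ddot y_f/\dot y_f$. In case (b), the orbit determines $\varphi_i(\psi_i(y_f(t)))$. Differentiation gives $\varphi_i'(\psi_i(y_f(t)))$ on a dense set of $t$, and hence for all $t$. □

Case (a) settles the fixed-time scalar model for smooth drifts. It does not contain the theorem of GLN, who need only a Lipschitz condition and obtain the explicit intensity $f$. Our densities $\lambda_f$ come from an iteration.

The next two results do not assume (C) or closedness. They concern observation up to any stopping time which is asymptotically deterministic, and so cover both schemes.

**Theorem 3.** *Let $d\ge2$. Let $f_0$ be a Lipschitz $C^\infty$ field whose orbit is one-to-one on $[0,T]$, where $T>0$. Observe (1.2) up to stopping times $\tau_\varepsilon$ which tend to $T$ in probability under $f_0$. Let the parameter set consist of Lipschitz fields and, for some $r$ and $\eta>0$, contain $f_0+\nabla V$ whenever $V\in C_c^\infty(\mathbb R^d)$ and $\|V\|_{C^r}\le\eta$. Then, for small $\varepsilon$, it contains fields $f_1^\varepsilon$ and $f_2$ with the following properties.*

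1. *For some $0<\sigma<1$, the subexperiment indexed by $f_0,f_1^\varepsilon,f_2$ converges to*
$$\mathcal L=\{N(0,1),\ N(1,1),\ N(0,\sigma^2)\}.$$
2. *Suppose that the diffusion experiment is asymptotically equivalent to an experiment with $n_\varepsilon$ independent observations. Then one observation can be deleted so that the joint laws of the others under $f_0,f_1^\varepsilon,f_2$ are at total variation distance $o(1)$ from each other.*

*In particular, the diffusion experiment is not asymptotically equivalent to any family of Poisson process experiments, of Gaussian shifts, or of i.i.d. samples of sizes $n_\varepsilon\ge2$. Their parametrizations may depend on $\varepsilon$ in any way.*

This applies to the direct analogue in $\mathbb R^d$ of the class of GLN, with $f_0$ a constant field. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

**Theorem 4.** *Let $d\ge2$, and observe (1.2) up to stopping times which tend to $1$ in probability under the constant field $\mathbf e_1$. Let $\mathcal Q$ be any experiment with finitely many hypotheses $1,\dots,r$, and let $\eta>0$. There are a constant $K$, depending on $\mathcal Q$ and $\eta$, and $K$-Lipschitz fields $f_1^\varepsilon,\dots,f_r^\varepsilon$, such that the corresponding diffusion experiment $\mathcal D^\varepsilon$ satisfies*

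$$\limsup_{\varepsilon\to0}\Delta(\mathcal D^\varepsilon,\mathcal Q)\le\eta.$$

*These fields have first component $1$ and satisfy $\|f_i^\varepsilon-\mathbf e_1\|_\infty\le K\varepsilon$.*

**Remark 1.** Two unknown functions in one equation can already violate (J). The additive fields $f(x)=(1,\ 1-ax^1+ax^2)$ have the orbit $(t,t)$ for every $a$, and different Jacobians.

**Remark 2.** In the fixed-time scheme, a fixed number $N$ of independent paths is one path of the field $(f(x_1),\dots,f(x_N))$ in $\mathbb R^{Nd}$. Condition (J) is unchanged, so such replication does not restore a Gaussian shift approximation.

### 2.3. The Le Cam deficiency distance

For experiments $\mathcal P=\{P_f\}$ and $\mathcal Q=\{Q_f\}$, the deficiency is $\delta(\mathcal P,\mathcal Q)=\inf_{\mathsf K}\sup_f\|\mathsf KP_f-Q_f\|$, where $\mathsf K$ runs over Markov kernels. The distance $\Delta$ is the larger of the two deficiencies. We use four known facts.

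**Property 1** (Le Cam (1986), Torgersen (1991)). Experiments with a given finite parameter set form a compact space under $\Delta$. Products, Hellinger transforms and pairwise total variation distances are continuous on it. Suppose that the vector of likelihood ratios with respect to one hypothesis converges in law, under that hypothesis, to a vector whose components have mean one. Then the experiments converge to the experiment with these likelihood ratios.

**Property 2.** Let $P,P'$ be the laws of two processes with the same starting point, noise $\varepsilon W$, and nonanticipating drifts $b,b'$ of linear growth. Let $\rho$ be a stopping time and $D=\varepsilon^{-2}\int_0^\rho|b-b'|^2dt$. By Girsanov's theorem and Pinsker's inequality, the laws up to $\rho$ are at distance at most $(E_PD)^{1/2}$. Their distance also tends to zero if $D\to0$ in $P$-probability, as one sees by stopping when the integral reaches a small level.

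**Property 3.** Let $G,G'$ be bounded self-adjoint operators with $G,G'\ge\kappa I$, $\kappa>0$. Pinsker's inequality gives

$$\|N(\mu,\varepsilon^2I)-N(\mu',\varepsilon^2I)\|\le\varepsilon^{-1}|\mu-\mu'|,$$

$$\|N(\mu,\varepsilon^2G^{-1})-N(\mu,\varepsilon^2G'^{-1})\|\le\kappa^{-1}\|G-G'\|_{HS},$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Property 4** (Nussbaum (1996); Ray and Schmidt-Hieber (2018), Theorem 2). Let the densities $\lambda_f$ be uniformly bounded away from zero and lie in a Hölder ball of exponent in $(1/2,1]$. Then $\mathcal E_1^\varepsilon$, $\mathcal E_2^\varepsilon$ and $\mathcal E_3^n$ are asymptotically equivalent along $\varepsilon=n^{-1/2}$.

In Sections 3–6, all constants and limits are uniform in $f\in\mathcal F$.

## 3. An accompanying Gaussian experiment

Let $\Pi_k$ be the projection of $\ell^2$ on its first $k$ coordinates. Put $\Pi_k^\perp=I-\Pi_k$ and $s=\min(\beta,1/2)$.

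**Proposition 1.** *In either scheme there are $\mu_f\in\ell^2$ and self-adjoint operators $G_f=I+H_f$ such that*

$$\Delta(\mathcal E_0^\varepsilon,\mathcal G^\varepsilon)\to0,\qquad\text{where }\ \mathcal G^\varepsilon=\{N(\mu_f,\varepsilon^2G_f^{-1}),\ f\in\mathcal F\},$$

*and the following hold.*

(G1) *The maps $f\mapsto\mu_f$ and $f\mapsto H_f$ are continuous, into $\ell^2$ and into the Hilbert–Schmidt operators. Moreover $G_f\ge\kappa I$ for some $\kappa\in(0,1]$.*

(G2) *$\mu_f=\mu_{f'}$ if and only if $y_f=y_{f'}$. In that case, $G_f=G_{f'}$ if and only if $A_f=A_{f'}$.*

(G3) *For all $k,l\ge0$,*

$$\|\Pi_k^\perp H_f\Pi_l^\perp\|\le C(1+k)^{-s}(1+l)^{-s},\qquad |\Pi_k^\perp\mu_f|\le C(1+k)^{-1-s}.$$

**Proof for fixed time.** We omit the index $f$ where possible. By Gronwall's lemma, $y$ and $\dot y$ are bounded on bounded intervals. Hence $A$ and $\ddot y=A\dot y$ are bounded and $\beta$-Hölder there.

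The drift of $y+\varepsilon Z$ at time $t$ is the first-order Taylor polynomial of $f$ at $y(t)$. On any fixed bounded interval, Property 2 therefore gives

$$\|\mathrm{Law}(Y)-\mathrm{Law}(y+\varepsilon Z)\|\le K\varepsilon^\beta\Big(E\int|Z_t|^{2+2\beta}dt\Big)^{1/2}\le C\varepsilon^\beta. \tag{3.1}$$

Identify $L^2([0,1],\mathbb R^d)$ with $\ell^2$ by the basis $\mathbf e_i$, $\sqrt2\cos(\pi jt)\mathbf e_i$ ($j\ge1$, $i\le d$), listed by increasing frequency. A path is determined by the stochastic integrals of the basis functions against it. Put

$$\mathcal Iu(t)=\int_0^tu,\qquad Mu=A\,\mathcal Iu.$$

By (1.3) and Fubini's theorem, $\int\langle(I-M^*)u,dZ\rangle=\int\langle u,dW\rangle$ for all $u\in L^2$. The coefficients of $y+\varepsilon Z$ thus have the law $N(\mu,\varepsilon^2G^{-1})$, with

$$\mu=\dot y,\qquad G=(I-M)^*(I-M). \tag{3.2}$$

Since $\|M^j\|\le K^j/j!$, we have $\|(I-M)^{-1}\|\le e^K$. Also $\|M_f-M_{f'}\|_{HS}\le C\|A_f-A_{f'}\|_\infty$. This proves (G1).

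The equality $G_f=G_{f'}$ means that the two processes (1.3) have the same law. Their Kullback divergence is $\frac12E\int|(A_f-A_{f'})Z|^2dt$, and $Z_t$ has a nonsingular covariance for $t>0$. This proves (G2).

For (G3) we use Jackson's inequality: the part of a periodic function $w$ at frequencies $\ge k$ has $L^2$ norm at most $C\sup_{|h|\le1/k}\|w(\cdot+h)-w\|_2$. The odd periodic extension of $\ddot y$ has $L^2$ modulus of continuity $O(h^s)$. An integration by parts then gives the bound for $\mu$.

Next let $u=\Pi_l^\perp u$ and $\|u\|_2=1$. The operator $\mathcal I$ maps the nonconstant cosines to orthogonal sines, so $\|\mathcal Iu\|_2\le C/(1+l)$. The even periodic extension of $A\,\mathcal Iu$ has $L^2$ modulus at most $C(h^\beta\|\mathcal Iu\|_2+h)$. Consequently

$$\|M\Pi_l^\perp\|\le\frac C{1+l},\qquad \|\Pi_k^\perp M\Pi_l^\perp\|\le\frac C{(1+k)^\beta(1+l)}+\frac C{1+k}.$$

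Use the first bound if $l\ge k$ and the second if $k>l$. This gives the estimate of (G3) for $M$, and hence for $M^*$. The first bound also gives it for $M^*M$. It follows for $H=M^*M-M-M^*$. □

**Proof for the hitting time.** Write $T=T_f$, so that $c\le T\le1/m$ for some $c>0$. Let the process run on $[0,1+1/m]$. On this interval $\sup_t|Y_t-y(t)|=O_P(\varepsilon)$. Let $\zeta$ be an independent standard normal variable and put $\theta=\tau+\varepsilon\zeta$.

*Step 1: $\tau$ may be replaced by $\theta$.* Let $\tau'$ be the first time at which $Y^1=1-\varepsilon^{5/6}$. With probability tending to one, $\tau-\tau'$ is of exact order $\varepsilon^{5/6}$, and both $\tau$ and $\theta$ lie in $[\tau',\tau'+\varepsilon^{3/4}]$.

Put $h=\varepsilon^{2/3}$ and $\hat v=(Y_{\tau'}-Y_{(\tau'-h)^+})/h$. The Lipschitz property of $f$ and the modulus of continuity of $W$ give

$$\sup_{\tau'\le t\le\tau'+\varepsilon^{3/4}}|f(Y_t)-\hat v|=O_P\big(\varepsilon^{2/3}\log(1/\varepsilon)\big).$$

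Continue the path after $\tau'$ by simulation, with the constant drift $\hat v$. Apply Property 2 with $\rho=\tau'+\varepsilon^{3/4}$. Then $D=O_P(\varepsilon^{1/12}\log^2(1/\varepsilon))$, so the continued path has the correct law up to $\rho$, with error $o(1)$.

Both $(Y_t,\ t\le\tau)$ and $(\theta,(Y_t,\ t\le\theta))$ can therefore be simulated from $(Y_t,\ t\le\tau')$. Each of them determines the latter with probability tending to one. The three experiments are thus asymptotically equivalent.

*Step 2: rescaling time.* For a path $x$, put $(\rho_tx)(r)=t^{-1/2}x(tr)$, $0\le r\le1$. The data are now $(\theta,\rho_\theta Y)$. By (3.1) we may take $Y=y+\varepsilon Z$.

Let $v=\dot y^1(T)$, so that $v\ge m$. From $y^1(\tau)+\varepsilon Z^1_\tau=1$ we get

$$(\tau-T)/\varepsilon=-Z_T^1/v+o_P(1).$$

Let $\varphi$ be the standard normal density. The pair $((\theta-T)/\varepsilon,Z)$ has the density $\varphi(a-(\tau-T)/\varepsilon)$ with respect to $da\otimes\mathrm{Law}(Z)$. Put

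$$t=T+\varepsilon a,\qquad L(x)=T^{1/2}x^1(1)/v,\qquad w=\partial_t(\rho_ty)\big|_{t=T}.$$

The following hold uniformly for $a$ in bounded sets.

* The density differs from $\varphi(a+L(\rho_tZ))$ by $o(1)$ in $L^1(\mathrm{Law}(Z))$.
* The process $\rho_tZ$ solves (1.3) with the matrix function $r\mapsto tA(tr)$. By Property 2, its law tends in total variation to that of $\bar Z=\rho_TZ$.
* $(\rho_ty-\rho_Ty)/\varepsilon\to aw$ in the Cameron–Martin norm. Here $\dot w(r)=\frac12T^{-1/2}\dot y(Tr)+T^{1/2}r\,\ddot y(Tr)$, which is bounded and $\beta$-Hölder.

A Cameron–Martin shift of norm $o(1)$ changes both the law of $\bar Z$ and the bounded weight $\varphi(a+L(\bar Z))$ by $o(1)$. Integrate over $a$, using the tightness of $(\theta-T)/\varepsilon$. The law of the data is then at total variation distance $o(1)$ from that of

$$(T,\rho_Ty)+\varepsilon\,(U,\ \bar Z+Uw),\qquad U=\zeta-L(\bar Z). \tag{3.3}$$

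*Step 3: the properties (G1)–(G3).* Take coefficients in $\mathbb R\oplus L^2$, with the scalar coordinate listed first. Then (3.3) is Gaussian with mean $\mu_f=(T,\ T^{1/2}\dot y(T\,\cdot))$. In these coordinates $L$ is a multiple of the coefficient of the constant function $\mathbf e_1$. Let $\bar G$ be the operator (3.2) for $\bar Z$. The quadratic form of $G_f$ at $(a,z)$ is

$$\langle\bar G(z-a\dot w),z-a\dot w\rangle+\big(a+L(z-a\dot w)\big)^2.$$

The linear map $(a,z)\mapsto(a+L(z-a\dot w),\ z-a\dot w)$ has a uniformly bounded inverse, displayed in (3.3). All the ingredients are continuous in $f$. This gives (G1).

The vector $\mu_f$ and the orbit determine each other, and the orbit determines $w$ and $L$. Hence (G2) follows from the fixed-time case.

Finally, $G_f-(1\oplus\bar G)$ consists of bounded entries in the first $d+1$ coordinates, together with one row and one column equal to $-\bar G\dot w$. Jackson's inequality and (G3) for $\bar G$ give $|\Pi_k^\perp\bar G\dot w|\le C(1+k)^{-s}$. The bound for $\mu_f$ is obtained as before. This proves (G3). □

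**Remark 3.** By (G1) and compactness, $\|H_f-\Pi_kH_f\Pi_k\|_{HS}\to0$ uniformly as $k\to\infty$. So, whether or not (J) holds, $\mathcal E_0^\varepsilon$ is approximated by one $k$-dimensional Gaussian observation together with independent $N(\mu_{f,j},\varepsilon^2)$ variables, $j>k$. The exceptional observation allowed in Theorem 3 does occur.

## 4. A bound for the Δ-distance

Let $\mathcal M=\{\mu_f:f\in\mathcal F\}$, a compact subset of $\ell^2$. Under (J), property (G2) allows us to write $G_f=G(\mu_f)=I+H(\mu_f)$. The map $H$ is continuous on $\mathcal M$ in Hilbert–Schmidt norm, by (G1) and the compactness of $\mathcal F$.

We index experiments by $\mu\in\mathcal M$. For a field of operators $\Gamma$, write

$$\mathcal N^\varepsilon(\Gamma)=\{N(\mu,\varepsilon^2\Gamma(\mu)^{-1}),\ \mu\in\mathcal M\}.$$

**Lemma 1.** *Let $B$ be a bounded positive diagonal operator with bounded inverse. Let $\phi:\ell^2\to\mathbb R^r$ be a $C^\infty$ function of finitely many coordinates. Put $\Psi(\mu)=(B\mu,\phi(\mu))$ and $\Gamma=B^2+D\phi^*D\phi$. Then $\Delta(\mathcal S^\varepsilon(\Psi),\mathcal N^\varepsilon(\Gamma))\to0$.*

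*Proof.* Suppose that $\phi$ depends on the first $k$ coordinates. In both experiments the other coordinates form an independent factor, and the two factors differ only by multiplication with $B$. We may therefore assume that $\mu$ ranges over a compact subset of $\mathbb R^k$.

The columns of $\binom{-B^{-1}D\phi(x)^*}{I_r}$ span the orthogonal complement of the range of $D\Psi(x)$. Orthonormalize them to obtain a smooth matrix function $O(x)$, and put

$$\Theta(x,w)=\Psi(x)+O(x)w.$$

Given an observation $X=\mu+\varepsilon\xi$ with $\xi\sim N(0,\Gamma(\mu)^{-1})$, draw an independent $\xi'\sim N(0,I_r)$ and return $\Theta(X,\varepsilon\xi')$. The maps

$$(\xi,\xi')\mapsto\varepsilon^{-1}\big(\Theta(\mu+\varepsilon\xi,\varepsilon\xi')-\Psi(\mu)\big)$$

converge in $C^1$ on bounded sets, uniformly in $\mu$, to the invertible linear map $D\Psi(\mu)\xi+O(\mu)\xi'$. The image of $(\xi,\xi')$ under this linear map is standard normal, because $D\Psi\,\Gamma^{-1}D\Psi^*+OO^*=I$.

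On every ball the maps are eventually one-to-one. The change of variables formula on a large ball therefore shows that the returned vector is at total variation distance $o(1)$ from $N(\Psi(\mu),\varepsilon^2I)$. This bounds one deficiency.

For the other, note that $\Theta$ is a local diffeomorphism at every point $(x,0)$, and that $\Psi$ is one-to-one. Take a compact neighbourhood $\mathcal X$ of the parameter set. Then $\Theta$ is one-to-one on $\mathcal X\times\{|w|\le r_0\}$ for some $r_0>0$. A fixed measurable map thus recovers $X$ from $\Theta(X,\varepsilon\xi')$, with probability tending to one. Apply this map to the observation of $\mathcal S^\varepsilon(\Psi)$. □

It remains to find $\Psi$ whose metric $\Gamma$ is close to $G$. Call $a:\ell^2\to[0,1]$ an *amplitude* if it is a smooth, compactly supported function of finitely many coordinates. Following Nash (1954), a *spiral* is a map

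$$\phi(\mu)=\omega^{-1}a(\mu)\exp\big(i\omega\langle\xi,\mu\rangle\big)\in\mathbb C=\mathbb R^2,$$

where $a$ is an amplitude, $\omega>0$ is the frequency, and $\xi$ has finitely many nonzero coordinates. Direct differentiation gives

$$D\phi^*D\phi=a^2\,\xi\otimes\xi+\omega^{-2}\,\nabla a\otimes\nabla a. \tag{4.1}$$

**Lemma 2.** *Let $Q(\mu)=\Pi_kQ(\mu)\Pi_k\ge0$ be continuous on $\mathcal M$. Let $\bar Q=\sup_{\mathcal M}\|Q\|$ and $\delta>0$. There are finitely many amplitudes $a_j$ and vectors $\xi_j=\Pi_k\xi_j$, with $|\xi_j|^2\le\bar Q$, such that*

$$\Big\|Q-\sum_ja_j^2\,\xi_j\otimes\xi_j\Big\|\le\delta\ \text{ on }\mathcal M,\qquad \Big\|\sum_ja_j^2\,\xi_j\otimes\xi_j\Big\|\le\bar Q\ \text{ on }\ell^2.$$

*Proof.* Choose $r>0$ such that $\|Q(\mu)-Q(\mu')\|\le\delta$ whenever $|\mu-\mu'|\le4r$. Choose $k'$ such that $|\Pi_{k'}^\perp\mu|\le r$ on $\mathcal M$. Cover $\Pi_{k'}\mathcal M$ by finitely many balls of radius $r$ with centres $\Pi_{k'}\mu_\nu$, $\mu_\nu\in\mathcal M$.

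Take smooth functions $\vartheta_\nu$ of $\Pi_{k'}\mu$, with values in $[0,\pi/2]$, equal to $\pi/2$ on these balls and to zero outside the doubled balls. Put $a_\nu=\sin\vartheta_\nu\prod_{\nu'<\nu}\cos\vartheta_{\nu'}$. Then $\sum_\nu a_\nu^2\le1$, with equality on $\mathcal M$.

If $\mu\in\mathcal M$ and $a_\nu(\mu)\ne0$, then $|\mu-\mu_\nu|\le4r$. So $\sum_\nu a_\nu^2Q(\mu_\nu)$ satisfies both inequalities. It remains to write each $Q(\mu_\nu)$ as a sum of terms $\xi\otimes\xi$, by its spectral decomposition. □

**Proof of Theorem 1.** By Proposition 1 we may replace $\mathcal E_0^\varepsilon$ by $\mathcal G^\varepsilon$ throughout.

*1 implies 2.* Given $\delta>0$, choose $\Pi=\Pi_k$ with $\|H-\Pi H\Pi\|_{HS}\le\delta$ on $\mathcal M$. Put

$$B^2=\kappa\Pi+\Pi^\perp,\qquad Q=\Pi G\Pi-\kappa\Pi\ge0.$$

Apply Lemma 2 with accuracy $\delta/\sqrt k$. Form the corresponding spirals, with frequencies so large that $\sum_j\omega_j^{-2}|\nabla a_j|^2\le\delta$. By (4.1), the resulting map $\Psi$ has a metric $\Gamma\ge\kappa I$ with $\|G-\Gamma\|_{HS}\le3\delta$ on $\mathcal M$. Lemma 1 and Property 3 give

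$$\limsup_{\varepsilon\to0}\Delta(\mathcal G^\varepsilon,\mathcal S^\varepsilon(\Psi))\le3\delta/\kappa.$$

Now let $\delta$ tend to zero sufficiently slowly with $\varepsilon$.

*2 implies 1.* Suppose that $\mu_f=\mu_{f'}$. Let $\gamma_j$ be the eigenvalues of $G_f^{-1/2}G_{f'}G_f^{-1/2}$. They are bounded away from zero and satisfy $\sum_j(\gamma_j-1)^2<\infty$. The logarithm of the Hellinger transform of this pair in $\mathcal G^\varepsilon$ does not depend on $\varepsilon$. It equals

$$\frac12\sum_j\big[\alpha\log\gamma_j-\log(1-\alpha+\alpha\gamma_j)\big],\qquad0<\alpha<1.$$

In a Gaussian shift this logarithm is a multiple of $\alpha(1-\alpha)$. By Property 1 the same must be true here. The fourth derivative in $\alpha$ is

$$3\sum_j\frac{(\gamma_j-1)^4}{(1-\alpha+\alpha\gamma_j)^4},$$

so all $\gamma_j$ equal one. Thus $G_f=G_{f'}$, and (G2) gives (J).

*1 is equivalent to 3.* If $\mu_f\ne\mu_{f'}$, the two laws in $\mathcal G^\varepsilon$ separate completely as $\varepsilon\to0$. If $\mu_f=\mu_{f'}$, they are mutually absolutely continuous and their distance does not depend on $\varepsilon$. It is less than $2$, and it vanishes exactly when $G_f=G_{f'}$. □

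## 5. Variance stabilization and white noise

We now replace the maps $\Psi_\varepsilon$ by a single map. Each spiral adds information, so the linear part must be less informative than $G$ in every direction. It must also differ from the identity only by a Hilbert–Schmidt operator. The condition $\beta>1/4$ lets us meet both requirements.

**Proposition 2.** *Assume (J) and $\beta>1/4$. There is a bi-Lipschitz map $\Phi:\mathcal M\to\ell^2$ such that $\Delta(\mathcal G^\varepsilon,\mathcal S^\varepsilon(\Phi))\to0$ and*

$$\sum_jj^{5/2}\Phi_j(\mu)^2\le C,\qquad\sum_j|\Phi_j(\mu)|\le\frac13\qquad(\mu\in\mathcal M). \tag{5.1}$$

*Proof.* Fix $\gamma$ with $1/2<\gamma<2s$. Let $\Lambda$ be the diagonal operator with entries $(1+j)^{-\gamma}$, $j\ge1$. It is Hilbert–Schmidt. For an operator $R$, write $\tilde R=\Lambda^{-1/2}R\Lambda^{-1/2}$.

*Step 1: the linear part.* Split the coordinates into dyadic blocks. By (G3), the $(i,i')$ block of $\tilde H(\mu)$ has norm at most $C2^{-(i+i')(s-\gamma/2)}$. These bounds are summable. Hence $\tilde H(\mu)$ is compact and norm-continuous in $\mu$, and $\|\tilde H-\Pi_k\tilde H\Pi_k\|\to0$ uniformly.

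Choose $k$ so that this norm is at most $\kappa/4$, and choose $b>0$ with $b^2\le\kappa/2$. Define $B$ by

$$B^2=b^2\Pi_k+(I-\Lambda)\Pi_k^\perp.$$

Then $B\le I$, the inverse of $B$ is bounded, and

$$R_0:=G-B^2=(\Pi_kG\Pi_k-b^2\Pi_k)+\Lambda\Pi_k^\perp+(H-\Pi_kH\Pi_k)\ \ge\ \frac\kappa4\Lambda.$$

Since $s>1/4$, (G3) also gives $\sum_jj^{5/2}\mu_j^2\le C$ on $\mathcal M$. By increasing $k$ and decreasing $b$, we can therefore ensure that $\sum_j|(B\mu)_j|\le1/6$ on $\mathcal M$.

*Step 2: successive corrections.* We construct spirals $\phi_1,\phi_2,\dots$ and integers $0=q_0<q_1<\cdots$. Write

$$\Psi_q(\mu)=(B\mu,\phi_1(\mu),\dots,\phi_q(\mu)),\qquad\Gamma_q=B^2+\sum_{j\le q}D\phi_j^*D\phi_j,\qquad R_p=G-\Gamma_{q_p}.$$

The induction hypothesis is that, on $\mathcal M$, the operator $\tilde R_p-I$ is compact and norm-continuous, and $\tilde R_p\ge c_pI$ for some $c_p\in(0,1]$. Step 1 establishes it for $p=0$.

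Choose $0<\delta<c_p/3$ and a coordinate projection $\Pi$ such that, on $\mathcal M$,

$$\|\tilde R_p-\Pi\tilde R_p\Pi-\Pi^\perp\|\le\delta,\qquad5\delta\|\Lambda\|_{HS}+\|\Lambda\Pi^\perp\|_{HS}\le2^{-p-1}.$$

The operator $Q=\Pi(R_p-3\delta\Lambda)\Pi$ satisfies $0\le Q\le\Pi R_p\Pi$. The operator $\Lambda^{-1/2}$ is bounded on the range of $\Pi$. So Lemma 2 provides pairs $(a_j,\xi_j)$, $q_p<j\le q_{p+1}$, with

$$\Big\|\Lambda^{-1/2}\Big(Q-\sum_ja_j^2\,\xi_j\otimes\xi_j\Big)\Lambda^{-1/2}\Big\|\le\frac\delta2\quad\text{on }\mathcal M.$$

Form the spirals $\phi_j$ with any frequencies large enough that

$$\sum_{q_p<j\le q_{p+1}}\omega_j^{-2}\,\sup_{\ell^2}|\Lambda^{-1/2}\nabla a_j|^2\le\frac\delta2. \tag{5.2}$$

By (4.1), $\tilde R_{p+1}$ differs from $\Pi^\perp+3\delta\Pi$ by an operator of norm at most $2\delta$. Therefore

$$\delta\Lambda\le R_{p+1}\le\Lambda\Pi^\perp+5\delta\Lambda.$$

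Moreover $\tilde R_{p+1}-\tilde R_p$ is continuous and acts on finitely many coordinates. The induction hypothesis thus holds for $p+1$, and $\|R_{p+1}\|_{HS}\le2^{-p-1}$.

The operators $\Gamma_q$ increase with $q$, so $0\le G-\Gamma_q\le R_p$ for $q\ge q_p$. The vectors added in passing from $p$ to $p+1$ satisfy $|\xi_j|^2\le\sup_{\mathcal M}\|R_p\|$. Hence, as $q\to\infty$,

$$\sup_{\mathcal M}\|G-\Gamma_q\|_{HS}\to0,\qquad|\xi_q|\to0. \tag{5.3}$$

*Step 3: the frequencies.* Step 2 imposes only lower bounds on the $\omega_j$. We fix them one at a time during the construction and impose two more.

Let $k_j$ be such that $a_j$ and $\xi_j$ involve only the first $k_j$ coordinates. Put $\varepsilon_0=1/12$. Given $\varepsilon_{j-1}$, require

$$\omega_j\ge2^j/\varepsilon_{j-1},\qquad\omega_j\ge2^jk_j^{1/2}\sup|\nabla a_j|. \tag{5.4}$$

Once $\omega_j$ is fixed, so is $\Psi_j$. By Lemma 1 we can choose $0<\varepsilon_j\le\varepsilon_{j-1}/2$ such that

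$$\Delta(\mathcal S^\varepsilon(\Psi_j),\mathcal N^\varepsilon(\Gamma_j))\le2^{-j}\qquad\text{for all }\varepsilon\le\varepsilon_j. \tag{5.5}$$

Let $\Phi(\mu)$ have the coordinates of $B\mu$ in the odd places, and the real and imaginary parts of $\phi_1(\mu),\phi_2(\mu),\dots$ in the even places. Since $|\phi_j|\le2^{-j}/12$, Step 1 gives (5.1).

By Lemma 2 and (5.2), $\|\Gamma_{q_{p+1}}-\Gamma_{q_p}\|\le C2^{-p}$ on all of $\ell^2$. Hence $\Phi$ is Lipschitz. Its inverse is Lipschitz because $B^{-1}$ is bounded.

*Step 4: all small noise levels.* Let $\varepsilon_{q+1}<\varepsilon\le\varepsilon_q$. The first $q$ spirals are handled by (5.5). For $j\ge q+2$, (5.4) gives $|\phi_j|\le2^{-j}\varepsilon$. These coordinates can be replaced by pure noise, and Property 3 gives

$$\Delta(\mathcal S^\varepsilon(\Phi),\mathcal S^\varepsilon(\Psi_{q+1}))\le2^{-q}. \tag{5.6}$$

There remains the single spiral with index $j=q+1$. In $\mathcal S^\varepsilon(\Psi_q)$, apply $\Pi_{k_j}B^{-1}$ to the observation of $B\mu$, and call the result $\hat\mu$. Then

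$$|\phi_j(\hat\mu)-\phi_j(\mu)|\le|\langle\xi_j,\hat\mu-\mu\rangle|+\omega_j^{-1}\sup|\nabla a_j|\;|\hat\mu-\Pi_{k_j}\mu|.$$

By (5.4), the right side has expectation at most $\varepsilon\|B^{-1}\|(|\xi_j|+2^{-j})$. Simulate the missing observation from $N(\phi_j(\hat\mu),\varepsilon^2I_2)$. Property 3, applied conditionally on the available data, yields

$$\Delta(\mathcal S^\varepsilon(\Psi_{q+1}),\mathcal S^\varepsilon(\Psi_q))\le\|B^{-1}\|\,(|\xi_{q+1}|+2^{-q}). \tag{5.7}$$

Finally, Property 3 gives

$$\Delta(\mathcal N^\varepsilon(\Gamma_q),\mathcal G^\varepsilon)\le\|B^{-1}\|^2\sup_{\mathcal M}\|G-\Gamma_q\|_{HS}. \tag{5.8}$$

As $\varepsilon\to0$ we have $q\to\infty$. By (5.3), the sum of the bounds (5.5)–(5.8) tends to zero. □

## 6. Poisson and i.i.d. approximation

**Proof of Theorem 2.** Suppose that $\Delta(\mathcal E_0^\varepsilon,\mathcal E_2^\varepsilon)\to0$ for densities that do not depend on $\varepsilon$. Two of the Poisson laws either coincide or separate completely as $\varepsilon\to0$. So statement 3 of Theorem 1 holds, and (J) follows.

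Conversely, assume (J), and put

$$g_f(u)=2^{-1/2}\sum_j\Phi_j(\mu_f)\sin(\pi ju),\qquad0\le u\le1.$$

Then $\mathcal S^\varepsilon(\Phi)$ is the white noise model with signal $g_f$ and noise level $\varepsilon/2$. By (5.1), $g_f(0)=g_f(1)=0$ and $|g_f|\le\pi/12$. The Cauchy–Schwarz inequality gives

$$|g_f(u+h)-g_f(u)|^2\le C\sum_jj^{-5/2}\min(1,j^2h^2)\le C|h|^{3/2}.$$

Define

$$\lambda_f(u)=\begin{cases}2\cos^2\big(\frac\pi4+g_f(2u)\big),&0\le u\le\frac12,\\[2pt]2\sin^2\big(\frac\pi4+g_f(2u-1)\big),&\frac12<u\le1.\end{cases}$$

These are probability densities with values in $[\frac12,\frac32]$. They are continuous at $u=\frac12$ and lie in a Hölder ball of exponent $3/4$. We also have

$$\|\lambda_f-\lambda_{f'}\|_2=\|\sin2g_f-\sin2g_{f'}\|_2\asymp|\mu_f-\mu_{f'}|,$$

which gives the last assertion of the theorem.

Fold the two halves of $[0,1]$ into the real and imaginary parts of one function, and rotate by $\pi/4$. This identifies $\mathcal E_1^\varepsilon$ with the complex white noise model with signal $e^{ig_f}$ and noise level $\varepsilon/2$. We show that this complex model is asymptotically equivalent to the real model with signal $g_f$, by the splitting argument of Nussbaum (1996).

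Each model is equivalent to two independent copies of itself with noise level $\varepsilon/\sqrt2$. From a copy of either kind, local averages over intervals of length about $\varepsilon^{4/5}$ give an estimator $\hat g$ with

$$E\|\hat g-g_f\|_\infty^2\le C\varepsilon^{6/5}\log(1/\varepsilon)=o(\varepsilon). \tag{6.1}$$

In the complex model one estimates $\sin g_f$, truncates, and inverts the sine.

For a given real function $g_0$, a copy of one kind can be converted into a copy of the other kind.

* Multiply the complex data by $e^{-ig_0}$, take the imaginary part and add $g_0$. The resulting signal is $g_0+\sin(g_f-g_0)$.
* Subtract $g_0$ from the real data and multiply by $i$. Add a simulated real part with signal $1$, and multiply by $e^{ig_0}$. The resulting signal is $e^{ig_0}(1+i(g_f-g_0))$.

In both cases the noise has the right law. By Property 3 the total variation error is at most $C\varepsilon^{-1}\|g_f-g_0\|_\infty^2$.

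Convert the first copy, with $g_0$ estimated from the second. By (6.1), the result together with the second copy is within $o(1)$ of an independent pair with the correct laws. Then convert the second copy, with $g_0$ estimated from the converted first one. This proves the claimed equivalence. With Propositions 1 and 2 it gives $\Delta(\mathcal E_0^\varepsilon,\mathcal E_1^\varepsilon)\to0$.

Property 4 now gives the Poisson and i.i.d. approximations along $\varepsilon=n^{-1/2}$. For general $\varepsilon$, let $n=\lfloor\varepsilon^{-2}\rfloor$. By thinning, $\mathcal E_2^\varepsilon$ is at least as informative as the Poisson experiment with factor $n$, and at most as informative as the one with factor $n+1$. By Property 3, the three corresponding white noise models are at distance $O(\varepsilon)$ from each other, as one sees after normalizing their noise levels to one. Hence $\Delta(\mathcal E_1^\varepsilon,\mathcal E_2^\varepsilon)\to0$. □

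## 7. Failure of decoupling in higher dimension

Both proofs choose the drift so as to produce a prescribed likelihood ratio. This is Doob's $h$-transform, in the form used by Föllmer (1985).

**Lemma 3.** *Let $0<\sigma<1$. If the product of two experiments is equivalent to $\mathcal L=\{N(0,1),N(1,1),N(0,\sigma^2)\}$, then in one of the factors the three laws coincide.*

*Proof.* The laws in $\mathcal L$ are mutually absolutely continuous, so the same holds in each factor. Let $U$ and $U'$ be the vectors of the two log-likelihood ratios in the two factors, under the first hypothesis. They are independent, and $U+U'$ has the law of

$$\Big(S-\tfrac12,\ -\log\sigma-\tfrac12(\sigma^{-2}-1)S^2\Big),\qquad S\sim N(0,1).$$

This law is carried by a parabola. The sum of the supports of $U$ and $U'$ is therefore contained in that parabola.

Suppose that the support of $U'$ contains distinct points $u_1,u_2$. For every $u$ in the support of $U$, the points $u+u_1$ and $u+u_2$ form a chord with vector $u_2-u_1$. A chord of a parabola is determined by its vector, so $U$ is constant. A constant likelihood ratio between equivalent laws equals one. □

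**Proof of Theorem 3.** *Step 1: the three fields.* Write $y$ and $A$ for the orbit and Jacobian of $f_0$. The orbit is one-to-one, so $\dot y$ never vanishes. Hence $y$ is a smooth embedding of a slightly larger interval, which contains $[0,T']$ in its interior for some $T'>T$.

Since $d\ge2$, we can choose $p_0\ne0$ orthogonal to $\dot y(0)$. Let $\dot p_t=-A(t)^*p_t$. Because $\ddot y=A\dot y$, we have $\langle p_t,\dot y(t)\rangle=0$ for all $t$. Put $v_t=\int_0^t|p|^2$, and scale $p_0$ so that $v_T=1$.

Near the arc $y([0,T'])$ there is a smooth function $t(x)$ with $t(y(r))=r$. Let $\chi$ be a smooth cutoff, compactly supported where $t(x)$ is defined and equal to one near the arc. For small $\delta>0$ put

$$u(x)=\chi(x)\,\langle p_{t(x)},\,x-y(t(x))\rangle,\qquad c(t)=-\frac{\delta}{1+\delta(1-v_t)},\qquad V(x)=\tfrac12c(t(x))\,u(x)^2.$$

At the point $y(t)$ we have $u=0$ and, by the orthogonality above, $\nabla u=p_t$. Consequently $\nabla V=0$ and $D^2V=c(t)\,p_t\otimes p_t$ there. Define

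$$f_1^\varepsilon=f_0+\varepsilon\nabla u,\qquad f_2=f_0+\nabla V.$$

Both fields belong to the parameter set if $\delta$ is fixed small enough and $\varepsilon$ is small.

*Step 2: the limit experiment.* Under $f_0$, Gronwall's lemma shows that $(Y-y)/\varepsilon\to Z$ in probability, uniformly on $[0,T']$. The process $S_t=\langle p_t,Z_t\rangle$ satisfies $dS_t=\langle p_t,dW_t\rangle$. It is a Gaussian martingale with variance $v_t$. Uniformly on $[0,T']$ and in probability,

$$\varepsilon^{-1}(f_1^\varepsilon-f_0)(Y_t)\to p_t,\qquad\varepsilon^{-1}(f_2-f_0)(Y_t)\to c(t)S_t\,p_t.$$

Since $\tau_\varepsilon\to T$, Girsanov's formula shows that the two likelihood ratios converge in probability to

$$\exp\big(S_T-\tfrac12\big)\qquad\text{and}\qquad\exp\Big(\int_0^TcS\,dS-\frac12\int_0^Tc^2S^2\,dv\Big).$$

To evaluate the second limit, consider the martingale

$$L_t=E\big[(1+\delta)^{1/2}e^{-\delta S_T^2/2}\,\big|\,W_r,\ r\le t\big]=\Big(\frac{1+\delta}{1+\delta(1-v_t)}\Big)^{1/2}e^{c(t)S_t^2/2}.$$

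It has $L_0=1$ and $dL=L\,cS\,dS$. The second limit is therefore $L_T=(1+\delta)^{1/2}e^{-\delta S_T^2/2}$. As $S_T$ is standard normal, Property 1 gives statement 1, with $\sigma^2=1/(1+\delta)$.

*Step 3: independent observations.* Restrict the approximating experiment to the three fields. For a set $I$ of observations, let $w(I)$ be the sum, over the three pairs of hypotheses, of minus the logarithm of the Hellinger affinity. By independence $w$ is additive. By statement 1, its total mass tends to a finite positive number.

For any sets $I_\varepsilon$ we have

$$\min\big(w(I_\varepsilon),w(I_\varepsilon^c)\big)\to0. \tag{7.1}$$

Indeed, by compactness every sequence $\varepsilon\to0$ has a subsequence along which the experiments of both groups converge. The product of the limits is equivalent to $\mathcal L$, and Lemma 3 applies.

Let $i_\varepsilon$ be the first index at which the partial sums of $w$ exceed half the total. Each of the sets $\{i<i_\varepsilon\}$ and $\{i>i_\varepsilon\}$ has at most half the total mass. By (7.1) both masses tend to zero. Hence all affinities of the observations other than $i_\varepsilon$ tend to one. This is statement 2.

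If there are at least two observations and they are identically distributed, then observation $i_\varepsilon$ has the same mass as any other. The total mass then tends to zero, which is a contradiction. Finally, a Poisson experiment is equivalent to two independent copies with half the intensity, and a Gaussian shift to two independent copies with twice the variance. These are therefore excluded as well. □

**Proof of Theorem 4.** The experiment $\mathcal Q$ is equivalent to one on the real line with densities $q_1,\dots,q_r$ relative to $N(0,1)$. To see this, pass to the vector of densities relative to the average measure, adjoin an independent uniform variable, and map the resulting atomless measure isomorphically onto $N(0,1)$.

At a cost of at most $\eta$ in total variation, we may assume that each $q_i$ is smooth, strictly positive, and constant outside a compact set. For $0\le t\le1$ put

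$$b_i(t,z)=\partial_z\log E\,q_i(z+W^2_{1-t}).$$

Extend $b_i$ by $b_i(0,\cdot)$ for $t<0$ and by $b_i(1,\cdot)$ for $t>1$. It is bounded and Lipschitz. For $\varepsilon\le1$, the fields

$$f_i^\varepsilon(x)=\mathbf e_1+\varepsilon\,b_i(x^1,x^2/\varepsilon)\,\mathbf e_2$$

therefore have the stated properties.

Under the constant field $\mathbf e_1$ we have $Y_t^1=t+\varepsilon W_t^1$ and $Y_t^2/\varepsilon=W_t^2$. The likelihood ratio of $f_i^\varepsilon$ with respect to that field thus converges in probability to

$$\exp\Big(\int_0^1b_i(t,W_t^2)\,dW_t^2-\frac12\int_0^1b_i(t,W_t^2)^2\,dt\Big).$$

By Itô's formula this equals $q_i(W_1^2)$. By Property 1, $\mathcal D^\varepsilon$ converges to the experiment with densities $q_1,\dots,q_r$. □
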